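\documentclass[12pt]{article}
\usepackage[margin=23mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathptmx}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Both}{\mathrm{Both}}
\newcommand{\F}{\mathbb{F}}
\let\eps=\varepsilon

\begin{document}

\title{What Has a Short Proof\\ from True Incompressibility Axioms?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Suppose that any true lower bound for the Kolmogorov complexity of a string may be used as an axiom. For which decidable sets can membership then be proved in polynomial size? We show that the sets for which this is possible with every optimal programming language are exactly those in coNEXP. The answer changes if each axiom must be true with some margin. For margins that are superlogarithmic and at most polynomial in the input length, we get exactly PSPACE, whichever optimal language is used. If upper bounds for complexity are also allowed, with the same margin, we get exactly NEXP.

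\section{Tossed axioms and chosen axioms}

Shen~\cite{shen} considered two ways to add information about the plain complexity $C$ to formal arithmetic (see also~\cite{brstv}). The first is to toss a coin and to accept a statement that holds for almost all outcomes, such as ``$C(y)\ge|y|-1000$''. This does not help to prove a statement fixed in advance, but it may shorten proofs: with arbitrary random axioms, drawn interactively, every set in PSPACE has polynomial-size membership proofs. Sets outside PSPACE do not, since the success probability of the best polynomial-size strategy can be computed in polynomial space.

The second way is to accept all true statements about complexities. Then all true universal statements become provable. Lower bounds suffice for this, even bounds that are half of the true value. The proofs obtained are enormous, and their length is not studied in~\cite{shen,brstv}.

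So we ask: \emph{what has a short proof if the prover chooses the incompressibility axioms by hand, subject only to their being true? And does the precision of the axioms matter now?}

The closest results we know concern reductions to the set $R$ of random strings. Allender, Buhrman and Kouck\'y~\cite{abk} proved $\mathrm{NEXP}\subseteq\mathrm{NP}^R$. They also proposed to restrict attention to decidable sets and to intersect over all optimal languages. Hirahara~\cite{hirahara} proved $\mathrm{EXP}^{\mathrm{NP}}\subseteq\mathrm{P}^R$. For prefix complexity, Allender, Friedman and Gasarch~\cite{afg} showed that a decidable set lying in $\mathrm{NP}^R$ for all optimal languages belongs to EXPSPACE. These reductions use both answers of the oracle, while an incompressibility axiom supplies only the answer ``random''. We obtain matching upper and lower bounds in this one-sided setting, and also in the two-sided setting with a large margin.

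\section{Axioms with a margin}

Let $U$ be an optimal programming language (decompressor), and let $C=C_U$. Logarithms are binary. We use a standard presentation of Peano arithmetic with binary numerals. Proofs can be checked in polynomial time, and true instances of a fixed polynomial-time predicate have polynomial-size proofs.

A \emph{lower axiom} is a sentence ``$C(y)\ge k$''; its \emph{margin} is $C(y)-k$. An \emph{upper axiom} is a sentence ``$C(y)<k$''; its margin is $k-1-C(y)$. An axiom is true if and only if its margin is nonnegative.

Let $s\colon\mathbb N\to\mathbb N$. A set $A$ of strings \emph{has short proofs with margin $s$} if there is an arithmetic formula $\varphi$, true exactly on $A$, with the following property. For all but finitely many $x\in A$, the sentence $\varphi(x)$ has a proof of size polynomial in $n=|x|$, using arithmetic and additional axioms of margin at least $s(n)$. Let $\Low_U(s)$, $\Up_U(s)$ and $\Both_U(s)$ be the classes of \emph{decidable} sets that have such proofs from lower axioms, from upper axioms, and from axioms of both kinds. The results are as follows.

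\begin{itemize}
\item With all true lower axioms, $\bigcap_U\Low_U(0)=\mathrm{coNEXP}$ (Proposition~\ref{exact}).
\item If $s$ is computable, tends to infinity and is $O(\log n)$, then $\Low_U(s)=\mathrm{coNEXP}$ for every $U$ (Proposition~\ref{small}).
\item If $s(n)/\log n\to\infty$ and $s$ is polynomially bounded, then for every $U$
$$\Up_U(s)=\mathrm{NP},\qquad \Low_U(s)=\mathrm{PSPACE},\qquad \Both_U(s)=\mathrm{NEXP}$$
(Propositions~\ref{large} and~\ref{both}).
\end{itemize}

Thus chosen lower axioms with a large margin give the same class as coin tossing, and the additional power comes from the last $O(\log n)$ bits of precision. We also show that lower axioms weakened by a constant factor give no decidable set outside PSPACE (Proposition~\ref{half}), and that some true universal statements need exponentially long proofs even from exact lower axioms (Proposition~\ref{universal}).

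\section{Certificates and covers}

It is convenient to separate the axioms from the rest of a proof. A \emph{verifier} is a polynomial-time algorithm together with a polynomial $L=L(n)\ge n+2$. Given $x$ of length $n$ and $w\in\{0,1\}^L$, it either rejects or outputs at most $L$ axioms, each with $|y|\le L$ and $1\le k\le L$. If it does not reject, $w$ is a \emph{certificate} for $x$. The verifier is \emph{sound} for $A$ if every certificate for every $x\notin A$ contains a false axiom. It is \emph{complete with margin $s$} if every $x\in A$ has a certificate whose axioms all have margin at least $s(n)$. Finitely many inputs can be handled by a table, so it is enough to achieve these properties for large $n$.

\begin{lemma}
A set has short proofs with margin $s$ if and only if it has a sound verifier that is complete with margin $s$ and uses the same kinds of axioms.
\end{lemma}

A padded proof of $\varphi(x)$ is a certificate. Axioms with $k=0$ or $k>|y|+O(1)$ have known truth values, so the verifier drops the true ones and rejects if there is a false one. Conversely, given a verifier, let $\varphi(x)$ say that some certificate for $x$ has only true axioms. To prove it, exhibit the certificate, verify the computation, and quote the axioms. (End of proof.)

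Any other formula defining $A$ can be used instead of this $\varphi$, provided arithmetic proves that the verifier is sound for it. Our upper bounds hold for all formulas.

We identify an axiom with the \emph{pair} $(y,k)$. The \emph{level} of this pair is $k$, and its \emph{weight} is $2^{-k}$. The false lower axioms form an enumerable set
$$N=\{(y,k): C(y)<k\},$$
which has fewer than $2^k$ pairs on level $k$. A \emph{cover} of a family of certificates is a set of pairs containing a lower axiom of each certificate. The next lemma shows that a small cover, if it can be found effectively, consists of axioms with small margins.

\begin{lemma}\label{count}
Suppose that an algorithm, given $a\ge2$, computes an integer $d$ and enumerates a set with at most $2^{k+d}$ pairs on each level $k$. Then $C(y)\le k+d+2\log a+O(1)$ for all these pairs.
\end{lemma}

Describe $y$ by a self-delimiting code of $a$, followed by the index of the pair within its level, written in exactly $k+d$ bits. The length of the description determines $k$. (End of proof.)

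We also need the two-prover characterization of NEXP. It follows from $\mathrm{NEXP}=\mathrm{PCP}(\mathrm{poly},O(1))$ (see~\cite[Chapter 11]{ab}) and the parallel repetition theorem~\cite{raz}.

\begin{quote}
For every $B\in\mathrm{NEXP}$ there is a referee working in time polynomial in $n$ and $t$. From $x$, $t$ and a random string $r$ it computes two questions $v_1,v_2$, and then accepts or rejects a pair of $O(t)$-bit answers. A strategy for prover $i$ maps $v_i$ to an answer. If $x\in B$, some pair of strategies is accepted for all $r$. If $x\notin B$, every pair is accepted with probability at most $2^{-t}$.
\end{quote}

We use the following consequence, obtained by choosing each answer at random from its list.
\begin{quote}
$(*)$ Let $x\notin B$, and assign to each question of each prover a list of at most $\lambda$ answers. Then the fraction of $r$ for which some pair of listed answers is accepted is at most $\lambda^2 2^{-t}$.
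\end{quote}

\section{Small margins}

\begin{prop}\label{small}
Let $U$ be any optimal language. If $s(n)=O(\log n)$, then $\mathrm{coNEXP}\subseteq\Low_U(s)$. If $s$ is computable and tends to infinity, then $\Low_U(s)\subseteq\mathrm{coNEXP}$.
\end{prop}

We start with the second claim. Fix a verifier for $A\in\Low_U(s)$. Let $B$ consist of those $x$ whose certificates have a cover with at most $2^k$ pairs on each level $k$. Only pairs with $|y|,k\le L$ matter, so $B\in\mathrm{NEXP}$. Every $x\notin A$ is in $B$, since $N$ is such a cover.

Suppose that $A\cap B$ is infinite. Given $a$, find the first $x\in A\cap B$ with $s(|x|)\ge a$, and the first suitable cover for it. By Lemma~\ref{count}, every certificate for $x$ has an axiom of margin at most $2\log a+O(1)$. For large $a$ this contradicts completeness. So $A$ differs from the complement of $B$ by a finite set.

Now let $A$ be the complement of a set $B\in\mathrm{NEXP}$, and let $s(n)\le\sigma=c\lceil\log n\rceil$ for an integer $c$ and all $n\ge2$. The idea is that the graph of a computable function is compressible, so a lower axiom can exclude one value of the function at one point. We use this to confine the answers of a hypothetical winning strategy to short lists.

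Put $b=3\lceil\log n\rceil$ and $\lambda=2^{b+\sigma}$. Take the referee for $B$ with $t=O(\log n)$ such that $2^t>4\lambda^2$. Encode the triples (input of length $n$, prover, question) by $m$-bit strings, where $m$ is polynomial in $n$. Let $\F$ be a field of characteristic $2$ and polynomial size $q>4\lambda m$, large enough for its elements to encode the answers.

Define $g\colon\{0,1\}^m\to\F$ as follows. For $x\in B$, let $g(x,i,v)$ be the answer of prover $i$ to $v$ in the first pair of strategies that is always accepted. Elsewhere let $g=0$. Let $G\colon\F^m\to\F$ be the multilinear extension of $g$. It is computable from $n$. So, for large $n$,
$$C(z,G(z))<k:=m\log q+b\qquad\text{for all } z\in\F^m.$$

A \emph{listing} for a point $\xi\in\F^m$ consists of a vector $h\in\F^m$ and a set $E\subseteq\F^*\times\F$ of size at most $\lambda q$, where $\F^*=\F\setminus\{0\}$. Its axioms are
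$$C(\xi+\tau h,a)\ge k\qquad\text{for all }(\tau,a)\in(\F^*\times\F)\setminus E .$$

\emph{Every point has a listing whose axioms have margin at least $\sigma$.} Indeed, fewer than $2^{k+\sigma}=\lambda q^m$ pairs $(z,a)$ have $C(z,a)<k+\sigma$. For random $h$ and fixed $\tau\ne0$ the point $\xi+\tau h$ is uniform. So for some $h$ at most $\lambda q$ pairs $(\tau,a)\in\F^*\times\F$ have $C(\xi+\tau h,a)<k+\sigma$, and we let $E$ be the set of these pairs.

\emph{From a listing one can compute in polynomial time a list of at most $2\lambda$ field elements, which contains $G(\xi)$ if the axioms are true.} By linear algebra, find a nonzero polynomial $Q(T,Y)$ that vanishes on $E$ and has degree less than $q/2$ in $T$ and at most $2\lambda$ in $Y$. It exists because there are more than $\lambda q$ coefficients. After dividing by a power of $T$ we may assume that $Q(0,Y)$ is a nonzero polynomial. Its roots form the list.

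If the axioms are true, the polynomial $f(T)=G(\xi+Th)$ satisfies $(\tau,f(\tau))\in E$ for all $\tau\ne0$. Then $Q(T,f(T))$ has $q-1$ roots and degree at most $q/2-1+2\lambda m<q-1$. So it vanishes identically, and $Q(0,G(\xi))=0$.

A certificate for $x$ consists of a string $r$ and listings for the points $(x,1,v_1)$ and $(x,2,v_2)$, where $v_1,v_2$ are the questions determined by $r$. The verifier checks that the referee rejects every pair of answers from the two lists, and outputs the axioms of both listings.

If $x\in B$ and the axioms are true, the lists contain the answers of the winning strategies, and the check fails. So the verifier is sound. If $x\in A$, fix for every point a listing with margin at least $\sigma$. By $(*)$, the check fails for at most a $4\lambda^22^{-t}<1$ fraction of all $r$. So it is complete. (End of proof.)

\textbf{Remark}. We have $\mathrm{coNEXP}\not\subseteq\mathrm{NP}$. Otherwise $\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{EXP}\subseteq\mathrm{coNEXP}\subseteq\mathrm{NP}$, contrary to the nondeterministic time hierarchy theorem. So some decidable family of true statements has short proofs from true lower axioms, but not in any sound theory with polynomial-time recognizable axioms. No unproved assumption is needed here.

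\section{No margin}

When $s=0$, the constant in Lemma~\ref{count} matters. We make it harmless by constructing the language ourselves.

\begin{prop}\label{exact}
A decidable set belongs to $\Low_U(0)$ for all optimal $U$ if and only if it is in $\mathrm{coNEXP}$.
\end{prop}

One direction is contained in Proposition~\ref{small}. For the other, let $A\notin\mathrm{coNEXP}$ be decidable. Let $V_1,V_2,\ldots$ be an effective list of all clocked verifiers that use lower axioms. We construct $U$ so that no $V_e$ is both sound and complete with margin $0$.

Put $U(00p)=U_0(p)$ for a fixed optimal $U_0$; this makes $U$ optimal. All other programs on which $U$ is defined will start with $1$. We compute numbers $2=\ell_1<\ell_2<\ldots$ and reserve for $V_e$ the programs that start with $1$ and have length in $[\ell_e,\ell_{e+1})$. The difficulty is that we never know the final behavior of $U$ on shorter programs. So we prepare for all possibilities in advance.

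Fix $e$ and write $\ell=\ell_e$. A \emph{guess} is a partial function $S$ from programs of length less than $\ell$ to strings. It \emph{refutes} $(y,k)$ if $S(p)=y$ for some $p$ with $|p|<k$. Call $x$ \emph{$S$-blocked} if its $V_e$-certificates are covered by the pairs that $S$ refutes together with some set $H$. Here $H$ must have at most $2^{k-2}$ pairs on each level $k\in(\ell,L(|x|)]$, and no other pairs.

The strings that are not $S$-blocked form a set in coNEXP, which therefore differs from $A$. Both sets are decidable, uniformly in $e$, $\ell$ and $S$. So we can find a string $x_S$ of one of two types:
\begin{enumerate}
\item $x_S\in A$, and $x_S$ is $S$-blocked;
\item $x_S\notin A$, and $x_S$ is not $S$-blocked.
\end{enumerate}
Put $L_S=L(|x_S|)$. Form a tree of guesses with the empty guess at the root. The children of $S$ are its extensions by one new value $S(p)=y$ with $|y|\le L_S$. This tree is finitely branching and has depth less than $2^\ell$, so we can compute all of it. Choose $\ell_{e+1}$ larger than $\ell$ and than all $L_S$ in the tree.

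Now, in parallel for all $e$, we enumerate $U$ and wait until some guess $S$ of type~1 in the $e$th tree is contained in $U$. The first time this happens, we take the corresponding $H$. For each $(y,k)\in H$ we assign to $y$ a reserved program of length $k-1$; there are $2^{k-2}$ such programs. Every certificate for $x_S\in A$ then contains a false axiom, so $V_e$ is not complete.

If this never happens, the programs reserved for $V_e$ stay unused. Go down the tree as long as some child is contained in $U$. We reach a guess $S$ of type~2 that includes every value $U(p)$ with $|p|<\ell$ and $|U(p)|\le L_S$. Let $H$ consist of the pairs $(y,k)$ with $\ell<k\le L_S$ such that $y$ has a program of length less than $k$ starting with $00$. There are fewer than $2^{k-2}$ of them on level $k$. Every false axiom in a certificate for $x_S$ is refuted by $S$ or lies in $H$. Since $x_S$ is not $S$-blocked, some certificate has no false axiom, so $V_e$ is not sound. (End of proof.)

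For universal statements there is a lower bound that holds in every language.

\begin{prop}\label{universal}
For every optimal $U$ there is a universal formula $\psi$ with the following property. For all large $n$, some true sentence $\psi(x)$ with $|x|=n$ has no proof of size at most $2^n/n^4$ from true lower axioms.
\end{prop}

The formula $\psi(x)$ says that the following process never marks $x$. By the recursion theorem the process may refer to $\psi$. It runs separately for each $n\ge2$. Put $L=\lfloor2^n/n^4\rfloor$ and $b=3\lceil\log n\rceil$. Consider only proofs of size at most $L$ whose axioms have level at most $L+c$. The constant $c$ is chosen so that the other proofs of this size contain false axioms.

The process enumerates $N$ and examines the strings $x$ of length $n$ one by one. If the proofs of $\psi(x)$ are covered by the part of $N$ seen so far together with some set $H$ of weight at most $2^{-b}$, it stops. Otherwise it marks $x$ and enumerates $N$ until these proofs are covered. This must happen, since $\psi(x)$ is now false. The newly seen pairs of levels at most $L+c$ have total weight greater than $2^{-b}$.

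The weight of $N$ on these levels is at most $L+c$, which is less than $2^{n-b}$ for large $n$. So the process stops at some $x$. Then $\psi(x)$ is true, and $H\subseteq N$ by Lemma~\ref{count} with $a=n$ and $d=-b$. Hence all short proofs of $\psi(x)$ use false axioms. (End of proof.)

\section{Large margins}

Call $s$ \emph{large} if it is polynomially bounded and $s(n)/\log n\to\infty$. With such a margin we can afford to lose a polynomial factor in the size of a cover, and a greedy procedure becomes good enough.

Let $W\subseteq\{0,1\}^L$ be a family of certificates. We define a \emph{sieve} $W=W_0\supseteq W_1\supseteq\ldots$ A pair $(y,k)$ is \emph{heavy} for a nonempty $W_i$ if it occurs as a lower axiom in at least a $2^{-k}/(2L)$ fraction of $W_i$. Let $W_{i+1}$ consist of the members of $W_i$ with no heavy lower axiom. We say that $W$ \emph{survives} if $W_{L+1}\ne\varnothing$.

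\begin{lemma}\label{sieve}
If $W$ survives, then some member of $W$ has only true lower axioms. Otherwise the heavy pairs form a cover of $W$ with at most $4L^32^k$ pairs on each level $k$. Survival can be decided in space polynomial in $L$, given an oracle for membership in $W$.
\end{lemma}

Suppose that every member of $W$ has a lower axiom in $N$. Then every member of $W_{i+1}$ contains a pair from $N$ that is not heavy for $W_i$. Hence
$$|W_{i+1}|\le\sum_{k=1}^L2^k\cdot\frac{2^{-k}}{2L}\,|W_i|=\frac{|W_i|}2,$$
and $W_{L+1}$ is empty. For the second claim, each certificate has at most $L$ axioms, so each of the $L+1$ rounds has at most $2L^22^k$ heavy pairs on level $k$. Finally, membership in $W_{i+1}$ is decided by counting over $\{0,1\}^L$ with recursive calls for $W_i$, and the recursion has depth $L+1$. (End of proof.)

\begin{prop}\label{large}
For every optimal $U$ and every large $s$ we have $\Low_U(s)=\mathrm{PSPACE}$.
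\end{prop}

Let $A\in\Low_U(s)$. If the family of all certificates for $x$ survives, then $x\in A$ by soundness. Suppose that it does not survive for some $x\in A$ of length $n$. From $n$ we can find the first such $x$ and the cover of Lemma~\ref{sieve}. By Lemma~\ref{count}, every certificate for $x$ has an axiom of margin $O(\log n)$, which is impossible for large $n$. So the sieve decides $A$ on all long inputs.

For the other inclusion we have to remove the interaction from an interactive proof. It is not enough to declare the challenges incompressible, because the prover sees them before choosing the messages. Instead we use each challenge to mask the preceding message in many different ways. For an honest prover every masked message is uniformly distributed. For a successful liar one of the masks cancels the lie.

Let $A\in\mathrm{PSPACE}$. Reduce $x$ to a quantified CNF in which every variable occurs at most five times. (Replace the occurrences of a variable by innermost existential copies linked by a chain of equivalences.) Apply the protocol with degree reduction from~\cite{shenip}. It works over any finite field $\F$ and has polynomially many rounds, say $D$. In round $i$ the prover sends a univariate polynomial $\mu_i$ of degree at most $5$ and receives a challenge $r_i\in\F$. A transcript is checked in polynomial time. For every $x$ there is a \emph{correct message} $\mu_i^*$, computable from $x,r_1,\ldots,r_{i-1}$. We need only two standard properties:
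\begin{itemize}
\item if $x\in A$, the correct messages are accepted for all challenges;
\item if $x\notin A$, every accepted transcript has a round where $\mu_i\ne\mu_i^*$ but $\mu_i(r_i)=\mu_i^*(r_i)$.
\end{itemize}

Let $q=|\F|$ be a power of two between $10D$ and $20D$. Let $P$ be the space of polynomials of degree at most $5$ over $\F$, and let $M=|P|=q^6$. We represent a challenge by a polynomial $\rho\in P$, putting $r=\rho(0)$.

Consider the bipartite graph on two copies of $P$ in which $\rho$ is joined to $e$ if $e\ne0$ and $e(\rho(0))=0$. Its degrees are at most $\Delta=5q^5$. By K\"onig's theorem its edges split into $\Delta$ matchings. Extend them to permutations $\pi_1,\ldots,\pi_\Delta$ of $P$; all this takes polynomial time. Every nonzero $e$ that vanishes at $\rho(0)$ is now equal to $\pi_h(\rho)$ for some $h$.

We may assume that $s$ is a polynomial. Put $\sigma=s(n)+n$ and $t=3M(\sigma+4n)$. A certificate consists of $t$ accepted transcripts $(\mu_i^j,\rho_i^j)_{i\le D}$, for $j=1,\ldots,t$. For each $i\le D$ and $h\le\Delta$ form the string
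$$y_{i,h}=\bigl(\rho_1^j,\ldots,\rho_{i-1}^j,\ \mu_i^j-\pi_h(\rho_i^j)\bigr)_{j=1,\ldots,t},$$
with $\log M$ bits per entry. The axioms are $C(y_{i,h})\ge|y_{i,h}|-\sigma$.

Let $x\in A$. Choose all $\rho_i^j$ uniformly and independently, and use the correct messages. Since $\mu_i^j$ depends only on earlier challenges and $\pi_h$ is a permutation, each $y_{i,h}$ is uniformly distributed. So with probability at least $1-D\Delta2^{-n}>0$ all these strings satisfy $C(y_{i,h})\ge|y_{i,h}|-n$. This gives margin $s(n)$.

Let $x\notin A$, and consider any certificate. Each transcript has a round $i$ in which $\mu_i-\mu_i^*$ is nonzero and vanishes at $\rho_i(0)$. Then $\mu_i-\pi_h(\rho_i)=\mu_i^*$ for some $h$. Some pair $(i,h)$ occurs in this way for at least $t/(D\Delta)\ge2t/M$ transcripts. So in at least $2t/M$ of the $t$ blocks of $y_{i,h}$, the last entry is the correct message determined by the earlier entries.

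For a uniform string the number of such blocks is binomial with mean $t/M$. By the Chernoff bound, the strings with at least $2t/M$ such blocks have density at most $\exp(-t/(3M))\le2^{-\sigma-4n}$. Their set is computable from $x$ and $i$. Therefore
$$C(y_{i,h})\le|y_{i,h}|-\sigma-4n+2n+O(\log n),$$
and for large $n$ one of the axioms is false. (End of proof.)

We now return to the axioms from~\cite{shen} that give only half of the true complexity. They prove the same theorems as the exact ones. However, by Proposition~\ref{small} and the next statement, they cannot do so with a polynomial increase in size unless $\mathrm{PSPACE}=\mathrm{NEXP}$.

\begin{prop}\label{half}
Fix an optimal $U$, a rational $\eps>0$ and a constant $c$. If a decidable set $A$ has polynomial-size proofs from true lower axioms $(y,k)$ satisfying $C(y)\ge(1+\eps)k-c$, then $A\in\mathrm{PSPACE}$.
\end{prop}

Only the low levels need a new argument, and they can be searched exhaustively. Choose $\kappa=O(\log n)$ with $2^{\eps\kappa/2}\ge4L^3$. Let $\ell$ be a number and $S$ a finite set of pairs. Say that $x$ is \emph{$(\ell,S)$-rejected} if there is a set $H$ of pairs with $|y|\le L$ such that:
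\begin{itemize}
\item $H$ has at most $2^k$ pairs on each level $k\in(\ell,\kappa]$, and no other pairs;
\item the family of certificates for $x$ that avoid $S\cup H$ does not survive, when the axioms of levels at most $\max(\ell,\kappa)$ are ignored.
\end{itemize}
For fixed $\ell$ and $S$ this is a PSPACE property, since $H$ has polynomial size. Let $S_\ell$ be the part of $N$ on levels at most $\ell$. Every $x\notin A$ is $(\ell,S_\ell)$-rejected: take $H$ from $N$ and apply Lemma~\ref{sieve}. It remains to show that for large $\ell$ no member of $A$ is $(\ell,S_\ell)$-rejected.

If some member is, then from $\ell$ alone we can find a string $x\in A$ and a finite $S\subseteq N$ such that $x$ is $(\ell,S)$-rejected, by enumerating $N$ during the search. The certificates for $x$ are covered by $S$, $H$ and the heavy pairs. The pairs in $S$ are false axioms. The others have levels $k>\ell$, and there are at most $2^{k+\eps k/2}$ of them on level $k$. So they satisfy $C(y)\le k+\eps k/2+O(\log k)$, with a constant independent of $\ell$. For large $\ell$ none of them is an allowed axiom, which contradicts completeness. (End of proof.)

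\section{Adding upper bounds}

True upper axioms are provable in arithmetic, so they can only save length. With a large margin they add nothing to NP by themselves, but together with lower axioms they reach NEXP.

\begin{prop}\label{both}
For every optimal $U$ and every large $s$ we have $\Up_U(s)=\mathrm{NP}$ and $\Both_U(s)=\mathrm{NEXP}$.
\end{prop}

Sets in NP need no axioms. Conversely, let $A\in\Up_U(s)$. Every long $x\in A$ has a certificate whose levels all exceed $5\log L$. If some $x\notin A$ of length $n$ has one, take the first such $x$ and its first such certificate. The strings in its axioms have complexity at most $2\log n+2\log L+O(1)$. For large $n$ all the axioms are then true, contrary to soundness. So $A\in\mathrm{NP}$.

Next let $A\in\mathrm{NEXP}$, and assume again that $s$ is a polynomial. Put $\sigma=2s(n)+3n$, and take the referee for $A$ with $t=6\sigma$, padding $r$ so that $|r|>2\sigma$. A certificate consists of $r$, an accepted pair of answers $a_1,a_2$ to the questions $v_1,v_2$, and integers $k_i\in[0,|v_i|+n]$. The axioms are
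$$C(r)\ge|r|-\sigma,\qquad C(v_i)\ge k_i,\qquad C(v_i,a_i)<k_i+\sigma\qquad(i=1,2),$$
where the middle one is omitted if $k_i=0$.

For $x\in A$, take $r$ with $C(r)\ge|r|$, the answers of the first winning pair of strategies, and $k_i=\max(0,C(v_i)-s(n))$. Since $C(v_i,a_i)\le C(v_i)+2n+O(1)$, all margins are at least $s(n)$ for large $n$.

Now let $x\notin A$, and suppose that the axioms about $v_i$ and $(v_i,a_i)$ are true. The Kolmogorov--Levin theorem (see~\cite{suv}) says that $C(v,a)=C(v)+C(a\mid v)+O(\log(|v|+|a|))$. So $C(a_i\mid v_i)\le\sigma+O(\log n)<2\sigma$. Apply $(*)$ to the lists $\{a:C(a\mid v)<2\sigma\}$. It shows that $r$ lies in a set of density at most $2^{-2\sigma}$, and this set can be enumerated given $x$. Hence $C(r)\le|r|-2\sigma+2n+O(1)$, and the first axiom is false.

Finally, let $A\in\Both_U(s)$. Put $b=3\lceil\log n\rceil$. Call a set $T$ of pairs with $|y|,k\le L$ \emph{thin} if it has at most $2^{k-b}$ pairs on each level $k$. Let $W(T)$ be the family of certificates for $x$ whose upper axioms all lie in $T$. Say that $x$ \emph{passes} if $W(T)$ survives for some thin $T$. This is a NEXP property: guess $T$ and run the sieve. We show that for long $x$ it is equivalent to $x\in A$.

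Suppose that some $x\notin A$ of length $n$ passes. Take the first such $x$ and the first suitable $T$. For large $n$, Lemma~\ref{count} gives $T\subseteq N$, so all upper axioms in $W(T)$ are true. By Lemma~\ref{sieve}, some member of $W(T)$ also has only true lower axioms. This contradicts soundness.

Suppose that some $x\in A$ of length $n$ does not pass, and take the first such $x$. The set
$$T^*=\{(y,k): |y|,k\le L,\ C(y)<k-b\}$$
is thin. By Lemma~\ref{sieve}, the family $W(T^*)$ has a cover of weight at most $4L^4$. We may be unable to compute this cover from $n$, since $T^*$ is only enumerable. But we can enumerate a slightly larger one.

Give each pair $(y,k)$ an initially empty account of capacity $2^{-k}$. Enumerate $W(T^*)$. When a certificate $w$ appears, add the same amount $\delta_w\ge0$ to the accounts of all its lower axioms, choosing the largest amount that causes no overflow. (It has a lower axiom, since a cover exists.) After this step at least one of these accounts is full. So the pairs whose accounts become full form a cover of $W(T^*)$, enumerable given $n$.

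Each $\delta_w$ was paid into some account of the cover of weight at most $4L^4$, so $\sum_w\delta_w\le4L^4$. All accounts together therefore hold at most $4L^5$, and at most $4L^52^k$ accounts on level $k$ become full. By Lemma~\ref{count}, every member of $W(T^*)$ has a lower axiom of margin $O(\log n)$. But for large $n$ every certificate with margin $s(n)$ belongs to $W(T^*)$. This contradicts completeness. (End of proof.)

\textbf{Question}: Is Proposition~\ref{half} tight? In the proof of Proposition~\ref{large} the margin is only an inverse polynomial fraction of the length of the strings. We do not know whether every set in PSPACE has short proofs from lower bounds that are half of the true value.

\section{Acknowledgements}

Several ideas above come from other settings. A threshold at logarithmic precision was found by Saks and Santhanam~\cite{ss} for honest randomized nonadaptive reductions to approximating complexity. With error $O(\log n)$ these reach NEXP, while with error $\omega(\log n)$ they give only decidable sets in $\mathrm{AM}\cap\mathrm{coAM}$. Hirahara~\cite{hirahara} combined random strings with local list decoding and probabilistically checkable proofs. The interpolation in Proposition~\ref{small} is Sudan's~\cite{sudan}. Optimal languages built to defeat reductions appear in~\cite{abk,afg}, and in Milovanov's work~\cite{milovanov}, which also reserves an interval of lengths for each requirement. The sieve is a crude relative of parallel algorithms for positive linear programs~\cite{ln}. Parallel repetition of a protocol with few bad challenges is used to remove interaction, under cryptographic assumptions, in~\cite{hlr}. The accounts in Proposition~\ref{both} come from the vertex cover algorithm of Bar-Yehuda and Even~\cite{be}.

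\end{document}
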